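# Total positivity and zeros of Sheffer polynomial bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total positivity of polynomial bases of binomial type, and of Sheffer bases in general, is usually studied one family at a time. In this work the whole class is considered. Let $(s_n)$ be a Sheffer sequence, with generating function $d(t)e^{xg(t)}$, that is totally positive on $(0,\infty)$ in every degree. We prove that $d$ and $g$ converge and that there are only two possibilities. If $g$ is unbounded on the positive interval of convergence of $dg$, the polynomials have real and interlacing zeros, like the Touchard polynomials. If $g$ is bounded there, the generating function has an algebraic singularity described by two integers, and all zeros but at most one escape to infinity, as for the Abel polynomials. The first case contains Edrei's theorem on entire Pólya frequency series, which receives a short proof based on Descartes' rule of signs. The dichotomy also decides which totally positive Sheffer sequences are Stieltjes moment sequences for all $x>0$. Finally, an example shows that interlacing alone does not imply total positivity.

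## 1. Introduction

The identity
$$p_n(x+y)=\sum_{k=0}^n\binom nk p_k(x)\,p_{n-k}(y),\qquad \deg p_n=n,$$
defines the polynomial sequences of binomial type. In monic form, they are the case $d=1$ of the *Sheffer sequences*
$$\sum_{n\ge0}s_n(x)\frac{t^n}{n!}=d(t)\,e^{xg(t)},\qquad d(t)=1+d_1t+\cdots,\quad g(t)=t+g_2t^2+\cdots,\tag{1}$$
where $d$ and $g$ are real formal power series. The choice $g=t$ gives the Appell sequences. For $d=1$, the series $g=e^t-1$ gives the Touchard polynomials, and the tree function $T=te^{T}$ gives the Abel polynomials $x(x+n)^{n-1}$.

When a basis is totally positive and the bidiagonal factorization of its collocation matrices is accurately known, many algebraic problems can be solved to high relative accuracy [17]. This program was carried out for Touchard bases in [19]. Khiar, Mainar, Royo-Amondarain and Rubio [15] carried it out for Abel bases and their $q$-analogues; see also [13, 26] for their coefficient matrices. These works raise a general question: what must a sequence of binomial type look like if it is totally positive?

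For Appell sequences the answer is classical. Total positivity holds exactly when $d$ is a *Pólya frequency* (PF) series, and these are the series
$$d(t)=e^{\gamma t}\prod_j\frac{1+\alpha_jt}{1-\beta_jt},\qquad \gamma,\alpha_j,\beta_j\ge0,\quad\sum_j(\alpha_j+\beta_j)<\infty .\tag{2}$$
Aissen, Schoenberg and Whitney [1] reduced this statement to the case of an entire function. Edrei [11] settled that case with Nevanlinna theory, and other proofs came from the characters of the infinite symmetric group [27, 28].

For other series $g$, the literature consists mainly of sufficient conditions [8, 9, 21, 30]. Two results relate total positivity to real zeros. Chen, Fu and Ruan [7] obtain both properties from the total positivity of a left production matrix, which for $d=1$ means that $g'$ is PF. Brändén and Saud Maia Leite [4] prove that every totally positive unitriangular matrix has interlacing chain polynomials, which in general differ from its row polynomials.

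In this paper we assume only that (1) is totally positive on $(0,\infty)$ in every degree. Then $dg$ has a positive radius of convergence $\rho$, and $g$ increases on $[0,\rho)$ to a limit $S\le\infty$. We prove the following.

- The polynomials $s_n$ have real and interlacing zeros if and only if $S=\infty$ (Theorem 4).
- If $S<\infty$, the singularity at $\rho$ is algebraic and determines the asymptotics of $s_n$ (Theorem 3). For binomial type,
$$s_n(x)\sim K\,n!\,\rho^{-n}\,n^{-1-1/r}\,xe^{Sx}$$
with an *integer* $r\ge2$.
- The numbers $s_n(x)$ are Stieltjes moments for all $x>0$ if and only if the inverse sequence has real and interlacing zeros (Theorem 5).

Thus the Touchard and Abel polynomials display the only two behaviors that a totally positive sequence of binomial type can have. Edrei's theorem is not used in the proofs, and follows from the case $g=t$ of Theorem 4. These results do not parametrize all totally positive Sheffer sequences, and the examples show that no product formula like (2) can do so.

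Section 2 fixes the notation and collects known facts. Section 3 studies the generating function and treats the case $S<\infty$. Section 4 is devoted to the zeros and to the consequences of the dichotomy. Section 5 contains examples, and Section 6 some final remarks.

## 2. Notations and auxiliary results

A matrix is *totally positive* (TP) if all its minors are nonnegative. Rows and columns are numbered from $0$, and $J:=\operatorname{diag}((-1)^n)$. We write $V(v)$ for the number of sign changes of a finite or infinite real sequence $v$, zeros being ignored. For a power series $f$, $V(f)$ refers to its coefficients, and $f\preceq h$ means coefficientwise inequality.

The following facts can be found in [2]; part b) is due to Cryer [10]. They extend to infinite lower triangular matrices by taking leading sections.

**Theorem 1.**

a) Products of TP matrices are TP. If $M$ is nonsingular and TP, then $JM^{-1}J$ is TP.

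b) A nonsingular lower triangular matrix is TP if and only if all its minors with initial columns $0,1,\dots,j$, and arbitrary rows, are nonnegative.

c) If $M$ is TP, then $V(Mv)\le V(v)$.

We shall also use four results from analysis. Part a) is in [22, Part V], parts b) and d) are in [12, Chapters IV and VI], and part c) is in [29, Chapter IV].

**Theorem 2.**

a) (Descartes) A nonzero real power series $f$, convergent for $|t|<\rho$, has at most $V(f)$ zeros in $(0,\rho)$, counted with multiplicity.

b) (Pringsheim) A power series with nonnegative coefficients and finite radius of convergence $\rho$ is singular at $\rho$.

c) (Bernstein) Suppose that a function and all its derivatives are nonnegative on $(0,S)$. Then it is the sum there of a power series centered at $0$ with nonnegative coefficients. If the same holds on $(-\infty,0]$, the function equals $\int_0^\infty e^{ty}\,d\mu(y)$ for a positive measure $\mu$.

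d) (Transfer) Let $f$ be analytic in $\{|z|<1+\varepsilon\}\setminus[1,\infty)$, with $|f(z)|\le C|1-z|^\beta$ there. Then $[z^n]f=O(n^{-\beta-1})$, with a constant depending only on $C,\beta,\varepsilon$. Moreover, $[z^n](1-z)^\beta\sim n^{-\beta-1}/\Gamma(-\beta)$ for $\beta\ne0,1,2,\dots$

Given real series with $d(0)>0$, $g(0)=0$ and $g'(0)>0$, the *Riordan array* $R(d,g)$ is the lower triangular matrix with entries
$$a_{n,k}:=[t^n]\,C_k(t),\qquad C_k:=d\,g^k .$$
We say that the pair $(d,g)$ is TP if $R(d,g)$ is TP. Multiplying $d$ or $g$ by a positive constant only rescales the columns. So we assume the normalization (1) unless the pair arises from a change of base point.

Riordan arrays satisfy
$$R(d,g)\,R(e,f)=R\big(d\cdot(e\circ g),\,f\circ g\big).\tag{3}$$
Consequently $JR(d,g)^{-1}J=R(\hat d,\hat g)$, where
$$\hat d(u):=\frac1{d(g^{-1}(-u))},\qquad \hat g(u):=-g^{-1}(-u).\tag{4}$$
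We call $(\hat d,\hat g)$ the *dual* pair, and its Sheffer sequence $(\hat s_n)$ the *inverse sequence*. Duality is an involution and, by Theorem 1 a), it preserves total positivity.

The sequence $(s_n)$ is called TP if $(s_j(x_i))_{0\le i,j\le n}$ is TP for all $n$ and all $0<x_0<\dots<x_n$. The next lemma is well known (cf. [6]).

**Lemma 1.** *The sequence (1) is TP if and only if $(d,g)$ is TP.*

*Proof.* The coefficient matrix of $(s_n)$ is $L=(n!\,a_{n,k}/k!)$, which is TP exactly when $R(d,g)$ is. Every collocation matrix is the product of a TP Vandermonde matrix and a section of $L^T$. This proves sufficiency.

Conversely, fix $n_0<\dots<n_j$. Divide $\det(s_{n_l}(x_i))_{0\le i,l\le j}$ by $\prod_{i<i'}(x_{i'}-x_i)$ and let the nodes tend to $0$. The limit is the minor of $L$ with rows $n_0,\dots,n_j$ and columns $0,\dots,j$, so Theorem 1 b) applies. ∎

Finally, we say that $(s_n)$ is *interlacing* if $s_n(x)=\prod_{j=1}^n(x+z_{n,j})$, with $0\le z_{n,1}\le\dots\le z_{n,n}$ and
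$$z_{n+1,j}\le z_{n,j}\le z_{n+1,j+1},\qquad 1\le j\le n .\tag{5}$$

## 3. Generating functions of totally positive Sheffer bases

We first show that total positivity forces convergence.

**Lemma 2.** *Let $(d,g)$ be TP. Then $C_1=dg$ has a radius of convergence $\rho\in(0,\infty]$, and every $C_k$ converges for $|t|<\rho$. On $[0,\rho)$ the functions $d=C_0\ge1$ and $g=C_1/C_0$ are analytic, and $C_k=dg^k$. The series*
$$E_x(t):=\sum_{n\ge0}s_n(x)\frac{t^n}{n!}=\sum_{k\ge0}\frac{x^k}{k!}C_k(t)$$
*converges for $|t|<\rho$ and $x\in\mathbb C$, and $|E_x(t)|\le d(|t|)\,e^{|x|g(|t|)}$.*

*Proof.* Put $\kappa_k:=a_{k+1,k}$. The minor with rows $k+1,n$ and columns $k,k+1$ gives $a_{n,k}\le\kappa_k\,a_{n,k+1}$ for $n>k$. Therefore
$$C_0\preceq1+\kappa_0C_1,\qquad C_1\preceq t+\kappa_1C_2 .$$
Since $C_0\succeq1$, we also have $C_k\preceq C_0^{k-1}C_k=C_1^k$ for $k\ge1$. Hence $C_1\preceq t+\kappa_1C_1^2$.

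By induction on the coefficients, $C_1\preceq B$, where $B$ is the convergent solution of $B=t+\kappa_1B^2$ with $B(0)=0$. So $\rho>0$, and the same inequalities give the convergence of all the $C_k$. The remaining claims follow from $C_0^{k-1}C_k=C_1^k$ and the nonnegativity of the coefficients. ∎

The next step is to move the base point. For a point $\tau$ at which $d$ and $g$ are analytic, set
$$d_\tau(t):=d(\tau+t),\qquad g_\tau(t):=g(\tau+t)-g(\tau).$$
The matrix $P_\tau:=\big(\binom mn\tau^{m-n}\big)_{n,m\ge0}$ maps the coefficients of $f(t)$ to those of $f(\tau+t)$. For $\tau\ge0$ it is TP, being a rescaled transposed Pascal matrix.

**Lemma 3.** *Let $(d,g)$ be TP and $0\le\tau<\rho$. Then $g'(\tau)>0$, $g''(\tau)\ge0$, and $(d_\tau,g_\tau)$ is TP.*

*Proof.* The matrix $P_\tau R(d,g)$ has entries $[t^n]C_k(\tau+t)$. It is TP, being an entrywise limit of products of finite TP matrices. Its leading $2\times2$ minor is $d(\tau)^2g'(\tau)$. The Cauchy–Binet expansion of this minor has nonnegative terms, and the first one equals $1$. So $g'(\tau)>0$.

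Column $k$ of $R(d_\tau,g_\tau)$ is column $k$ of $P_\tau R(d,g)$ plus a combination of the preceding columns. The two matrices therefore have the same minors with initial columns, and Theorem 1 b) shows that $(d_\tau,g_\tau)$ is TP.

Finally, in a normalized TP array $a_{k+1,k}=d_1+kg_2\ge0$ for all $k$, so $g_2\ge0$. Applied at $\tau$, this gives $g''(\tau)\ge0$. ∎

We define the *height* of a TP pair, or of its Sheffer sequence, as
$$S:=\lim_{t\uparrow\rho}g(t).$$
By convexity $g(t)\ge t$ on $[0,\rho)$, so $\rho\le S\le\infty$. We write $\hat S$ for the height of the dual pair.

Duality allows us to move the base point to the left as well. The formulas
$$g(t)=-\hat g^{-1}(-t),\qquad d(t)=1/\hat d(-g(t))\tag{6}$$
continue $g$ and $d$ analytically along $(-\hat S,0]$. For $\tau$ in this interval and $\sigma=-g(\tau)$, formula (4) shows that $(d_\tau,g_\tau)$ is the dual of $(\hat d_\sigma,\hat g_\sigma)$. By Lemma 3,
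$$(d_\tau,g_\tau)\ \text{is TP for every }\tau\in(-\hat S,\rho).\tag{7}$$

We can now describe the sequences of finite height.

**Theorem 3.** *Let $(s_n)$ be a TP Sheffer sequence with $S<\infty$. Then $\rho<\infty$, and the functions*
$$F(u):=\rho-g^{-1}(S-u),\qquad A(u):=\frac1{d(g^{-1}(S-u))},\qquad 0<u\le S,$$
*extend analytically to $u=0$. There*
$$F(u)=bu^r+\cdots,\qquad A(u)=au^m+\cdots,$$
*with $a,b>0$ and integers $r\ge1$, $m\ge0$ such that $(r,m)\ne(1,0)$. Moreover, there is $K>0$ such that, locally uniformly for $x\in\mathbb C$,*
$$\frac{\rho^n\,s_n(x)}{n!\;n^{m/r-1}}\longrightarrow K\,e^{Sx}\qquad\text{if }m\ge1,\tag{8}$$
$$\frac{\rho^n\,s_n(x)}{n!\;n^{-1-1/r}}\longrightarrow K\,(x+\kappa)\,e^{Sx}\qquad\text{if }m=0,\tag{9}$$
*where $\kappa=A'(0)/a\ge0$. For a sequence of binomial type, $m=\kappa=0$ and $r\ge2$.*

*Proof.* We know that $\rho\le S<\infty$. Let $0<u_0\le S$ and $\tau=g^{-1}(S-u_0)$. By (4), the dual of $(d_\tau,g_\tau)$ is
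$$\big(A(u_0+u),\ F(u_0+u)-F(u_0)\big),$$
and this pair is TP. Its first two columns show that $A$ and $A\cdot(F-F(u_0))$ have nonnegative Taylor coefficients at $u_0$. Since $F(u_0)>0$, so does $AF$.

This holds for every $u_0$. By Theorem 2 c), $A$ and $AF$ are sums of power series centered at $0$ with nonnegative coefficients. Hence $F=AF/A$ is meromorphic at $0$. It is positive on $(0,S]$ and $F(0+)=0$, so it is analytic at $0$. This gives the stated expansions.

Write $F=b\,\Psi^r$ with $\Psi(u)=u+\cdots$. From $F(S-g(t))=\rho-t$ we obtain, for $t<\rho$ close to $\rho$,
$$g(t)=S-u,\qquad d(t)=\frac1{A(u)},\qquad u=\Psi^{-1}(\xi),\qquad \xi:=\Big(\frac{\rho-t}b\Big)^{1/r}.\tag{10}$$
If $(r,m)=(1,0)$, then $C_1=dg$ would be analytic at $\rho$, against Theorem 2 b).

Formula (10) continues $E_x(t)=e^{Sx}e^{-xu}/A(u)$ to a disc around $\rho$, slit along $[\rho,\infty)$. As $t\to\rho$, locally uniformly in $x$,
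$$E_x(t)=\frac{e^{Sx}}a\times\begin{cases}\xi^{-m}+O(|\xi|^{1-m}),& m\ge1,\\[2pt] 1-(x+\kappa)\,\xi+O(|\xi|^2),& m=0.\end{cases}\tag{11}$$

It remains to exclude other singularities on the circle $|t|=\rho$. Fix a small $\tau<0$. By (7), the series $d_\tau g_\tau$ has nonnegative coefficients. Its sum continues analytically along $[0,\rho-\tau)$, so by Theorem 2 b) its radius of convergence is at least $\rho-\tau$.

Now apply Lemma 2 to $(d_\tau,g_\tau)$. It shows that $E_x(t)$ extends to the disc $|t-\tau|<\rho-\tau$, with bounds on compact subsets that are locally uniform in $x$. This disc contains every point of $\{|t|\le\rho\}$ except $\rho$. Together with (10), it continues $E_x$ to $\{|t|<\rho+\varepsilon\}\setminus[\rho,\infty)$ for some $\varepsilon>0$.

Theorem 2 d) and (11) now give (8) and (9), respectively with
$$K=\frac{(b/\rho)^{m/r}}{a\,\Gamma(m/r)},\qquad K=\frac{(\rho/b)^{1/r}}{a\,r\,\Gamma(1-1/r)}.$$
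If $d=1$, then $A=1$, and the last statement follows. ∎

For $g=t$ we have $r=1$, and we recover the fact from [1] that the first singularity of a PF series is a pole. The integrality of $r$ parallels Simon's theorem [25] that a positive $\alpha$-stable semigroup is TP in space and time exactly when $1/\alpha$ is an integer. In Theorem 3 no self-similarity or regularity is assumed.

## 4. Zeros of totally positive Sheffer bases

The idea of this section is to follow the coefficients of $d\,(1-yg)^N$ as $y$ varies. When $S=\infty$, total positivity and Descartes' rule together force exactly $N$ sign changes for every $y>0$. The sign changes can then move but cannot disappear, and each time one crosses position $n$ it produces a real zero of the $n$-th coefficient.

The counting is in the style of Sturm's theorem. The use of variation diminution to obtain real zeros goes back to Schoenberg's work on Pólya frequency functions [24].

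**Lemma 4.** *Let $c_0(y),c_1(y),\dots$ be continuous real functions of $y>0$. Suppose that, for every $y$, this sequence has exactly $N<\infty$ sign changes, and put $V_n(y):=V(c_0(y),\dots,c_n(y))$. Then $V_n$ is locally constant on $\{c_n\neq0\}$. Its values on the two sides of an isolated zero of $c_n$ differ by at most $1$.*

*Proof.* Put $W_n(y):=V(c_n(y),c_{n+1}(y),\dots)$. Then $V_n+W_n=N$ where $c_n\ne0$, and $V_n+W_n\ge N-1$ everywhere.

Fix $y_0$. The numbers $V_n(y_0)$ and $W_n(y_0)$ are attained on finitely many nonzero terms, whose signs persist near $y_0$. Hence, for $y$ near $y_0$ with $c_n(y)\ne0$,
$$V_n(y_0)\le V_n(y)=N-W_n(y)\le N-W_n(y_0).$$
The right-hand side equals $V_n(y_0)$ if $c_n(y_0)\neq0$, and is at most $V_n(y_0)+1$ otherwise. ∎

The following criterion does not require total positivity.

**Proposition 1.** *Let $(s_n)$ be given by (1), and suppose that:*

i) *$a_{n,k}\ge0$ for all $n,k$, and $\ell_n:=\min\{k:a_{n,k}>0\}$ is nondecreasing in $n$;*

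ii) *$V\big(d\,(1-yg)^N\big)=N$ for all $N\in\mathbb N$ and $y>0$.*

*Then $(s_n)$ is interlacing.*

*Proof.* Fix $N$ and apply Lemma 4 to
$$c_n(y):=[t^n]\,d\,(1-yg)^N=\sum_k\binom Nk a_{n,k}(-y)^k .$$
Let $n\le N$. Then $c_n$ has degree $n$ and a zero of order $\ell_n$ at the origin.

For large $y$ the sign of $c_j(y)$, $j\le n$, is $(-1)^j$, so $V_n(y)=n$. For small $y$ this sign is $(-1)^{\ell_j}$. Since $0=\ell_0\le\dots\le\ell_n$, it follows that $V_n(y)\le\ell_n$ for small $y$.

By Lemma 4, $c_n$ has at least $n-\ell_n$ distinct positive zeros, and it cannot have more. So all its zeros are real, $V_n$ starts at $\ell_n$, and $V_n$ increases by one at each positive zero. In other words, whenever $c_n(y)\ne0$,
$$V_n(y)=\text{number of zeros of }c_n\text{ in }[0,y),\ \text{with multiplicity}.$$

By definition $V_n\le V_{n+1}\le V_n+1$. Hence the zeros of $c_n$ and $c_{n+1}$ satisfy (5) for $n<N$.

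Finally, $n!\,c_n(y/N)\to s_n(-y)$ coefficientwise as $N\to\infty$, and the limit still has degree $n$. The zeros therefore converge, and (5) passes to the limit. ∎

This leads to the main result of the paper.

**Theorem 4.** *A TP Sheffer sequence is interlacing if and only if $S=\infty$. If $S<\infty$, every bounded subset of $\mathbb C$ contains at most one zero of $s_n$, counted with multiplicity, for all large $n$.*

*Proof.* Suppose that $S=\infty$. We check the hypotheses of Proposition 1.

If $k<n$ and $a_{n+1,k}>0$, the minor with rows $n,n+1$ and columns $k,n$ gives
$$a_{n,k}\,a_{n+1,n}\ge a_{n+1,k}>0.$$
Together with $a_{n,n}=1$, this shows that $\ell_n\le\ell_{n+1}$. So i) holds.

The coefficient vector of $d\,(1-yg)^N$ is $R(d,g)$ applied to $\big(\binom Nk(-y)^k\big)_k$. By Theorem 1 c), it has at most $N$ sign changes. On the other hand, this series converges for $|t|<\rho$, and since $S=\infty$ there is $t_0\in(0,\rho)$ with $g(t_0)=1/y$. The series has a zero of order $N$ at $t_0$, so by Theorem 2 a) it has at least $N$ sign changes. So ii) holds.

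Now suppose that $S<\infty$. The limits in (8) and (9) have at most one zero, and Hurwitz's theorem gives the last statement. An interlacing sequence satisfies $z_{n,1}\le z_{n,2}\le z_{2,2}$ for all $n\ge2$, which keeps two zeros in a fixed interval. Hence $(s_n)$ is not interlacing. ∎

The Appell case is the step of (2) that was left open in [1].

**Corollary 1** (Edrei [11]). *If $d$ is entire, $d(0)=1$ and the Toeplitz matrix $R(d,t)$ is TP, then $d(t)=e^{\gamma t}\prod_j(1+\alpha_jt)$, with $\gamma,\alpha_j\ge0$ and $\sum_j\alpha_j<\infty$.*

*Proof.* Here $S=\rho=\infty$, so Theorem 4 gives
$$\prod_{j=1}^n\Big(1+\frac{z_{n,j}}n\,t\Big)=\Big(\frac tn\Big)^ns_n\Big(\frac nt\Big)=\sum_{j=0}^n\frac{n!}{(n-j)!\,n^j}\,d_j\,t^j .$$
The right-hand side tends to $d(t)$ locally uniformly. By Laguerre's theorem [18, Chapter VIII], every locally uniform limit of products $\prod(1+\alpha t)$ with $\alpha\ge0$ has the stated form. ∎

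A finite height can also be read off from zeros, after replacing powers by rising factorials. For $h>0$, let $s_n^{[h]}$ be obtained from $s_n$ by the linear map
$$x^k\longmapsto x(x+h)\cdots(x+(k-1)h).$$

**Corollary 2.** *Let $(s_n)$ be a TP Sheffer sequence and $h>0$. Then $(s_n^{[h]})$ is interlacing if and only if $hS\ge1$.*

*Proof.* The generating function of $(s^{[h]}_n)$ is $d\,(1-hg)^{-x/h}$. So it is the Sheffer sequence of $(d,\lambda\circ g)$, where $\lambda(t)=-h^{-1}\log(1-ht)$. The array $R(1,\lambda)$ is a rescaling of the TP matrix of unsigned Stirling numbers of the first kind [7]. By (3), the new pair is TP.

The series $d\cdot(\lambda\circ g)=\sum_{k\ge1}h^{k-1}C_k/k$ dominates $C_1$, and it converges at $t\in[0,\rho)$ exactly when $hg(t)<1$. The new height is therefore $\infty$ if $hS\ge1$, and $\lambda(S)<\infty$ otherwise. Now apply Theorem 4. ∎

When the height is infinite, interlacing gives an integral representation that involves $g$ alone.

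**Corollary 3.** *Let $(d,g)$ be TP with $S=\infty$. Then the compositional inverse of $tg'(t)$ has the form*
$$\theta(w)=\int_0^\infty\frac{w}{1+zw}\,d\nu(z),$$
*where $\nu$ is a compactly supported probability measure.*

*Proof.* Put $\sigma_n:=s_n/n!$. By (5), the partial fraction expansion of $s_{n-1}/s_n$ has nonnegative coefficients with sum $1$. Hence
$$\theta_n(w):=\frac{\sigma_{n-1}(n/w)}{\sigma_n(n/w)}=\int_0^\infty\frac{w}{1+zw}\,d\nu_n(z)$$
for a finitely supported probability measure $\nu_n$.

Write $td'/d=\sum_j\delta_jt^j$. Differentiating (1) gives $n\sigma_n=\sum_{j\geq1}(\delta_j+xjg_j)\sigma_{n-j}$. Dividing by $x\sigma_n$ and putting $x=n/w$, we get
$$w=\sum_{j=1}^n\Big(jg_j+\frac{\delta_jw}n\Big)\prod_{i=0}^{j-1}\theta_{n-i}\Big(\frac{n-i}n\,w\Big).$$
This identity expresses $[w^k]\theta_n$ through coefficients of lower order of $\theta_n,\dots,\theta_{n-k+1}$. By induction on $k$, each coefficient converges as $n\to\infty$, and the limit series satisfies $w=\theta g'(\theta)$.

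The numbers $(-1)^k[w^{k+1}]\theta$ thus form a limit of Stieltjes moment sequences, so they are the moments of a probability measure $\nu$ on $[0,\infty)$. Since $\theta$ converges near $0$, the support of $\nu$ is compact. ∎

Finally, we apply the dichotomy to the dual pair. This decides when the Hankel matrices $(s_{i+j}(x))$ are the Gramian matrices of the monomials for a measure on $[0,\infty)$. Sufficient conditions for a stronger, coefficientwise property are given in [21, 26, 30].

**Theorem 5.** *For a TP Sheffer sequence, the following are equivalent:*

a) *$\hat S=\infty$;*

b) *the inverse sequence $(\hat s_n)$ is interlacing;*

c) *$(s_n(x))_{n\ge0}$ is a Stieltjes moment sequence for every $x>0$.*

*Proof.* Theorem 4 gives the equivalence of a) and b).

Assume a), and let $x>0$. At any $\tau\le0$, the Taylor series of $de^{xg}$ is $e^{xg(\tau)}\sum_kx^kd_\tau g_\tau^k/k!$. By (7), its coefficients are nonnegative. By Theorem 2 c), $d(t)e^{xg(t)}=\int_0^\infty e^{ty}\,d\mu_x(y)$ for $t\le0$. Differentiating at $0$ gives c).

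Assume c). Then $E_x(t)=\int_0^\infty e^{ty}\,d\mu_x(y)$ extends to a positive, nondecreasing, log-convex analytic function on $(-\infty,\rho)$. So $g=\log(E_2/E_1)$ and $d=E_1^2/E_2>0$ extend analytically to this interval, and $\log E_x=\log d+xg$ there. Letting $x\to\infty$ shows that $g'\ge0$ and $g''\ge0$. As $g$ is analytic and not constant, $g'>0$ throughout.

Suppose that $\hat S<\infty$. By (6), the functions $F$ and $A$ of Theorem 3 for the dual pair are $g(u-\hat S)-g(-\hat S)$ and $d(u-\hat S)$. They have $(r,m)=(1,0)$, which Theorem 3 excludes. ∎

## 5. Examples

**The four types.** All combinations of finite and infinite heights occur already for $d=1$, as Table 1 shows. Its first three rows are TP by [7, 15, 19]. The last one is the composition of $t+t^2$ with its dual, so it is TP by (3), and it is self-dual.

| Sequence | $g$ | $S$ | $\hat S$ | Interlacing | Moments for all $x>0$ |
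|---|---|---|---|---|---|
| Touchard | $e^t-1$ | $\infty$ | $\infty$ | yes | yes |
| Idempotent | $te^t$ | $\infty$ | $1$ | yes | no |
| Abel | $T(t)$ | $1$ | $\infty$ | no | yes |
| Self-dual | $1-t-\sqrt{1-4t}$ | $3/4$ | $3/4$ | no | no |

*Table 1. Heights and properties of four TP sequences of binomial type.*

Every integer $r\ge2$ also occurs in Theorem 3. Indeed, $g=1-(1-rt)^{1/r}$ has $\hat g'(u)=(1+u)^{r-1}$, and a pair $(1,f)$ is TP whenever $f'$ is PF [7, Corollary 4.4].

**Abel polynomials.** For $\alpha<0$, the sequence $x(x-\alpha n)^{n-1}$ is TP [15] and has height $1/|\alpha|$. By Corollary 2, its rising factorial transform is interlacing exactly when $h\ge|\alpha|$. For $h=-\alpha=1$ we obtain the tree polynomials of [16], which count the maps of a finite set to itself by components (see [5] on the reality of their zeros). They lie exactly at the threshold.

**Pólya frequency data.** Let $d,\psi,\phi$ be series of the form (2).

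The pair $(d,t\psi)$ is TP [9]. By Theorem 4, its Sheffer sequence is interlacing if and only if the radius of convergence of $d$ is at least that of $\psi$.

The solution of $g'=\phi(g)$, $g(0)=0$, generates the forests of increasing trees of [21]. It is TP because $\hat g'(u)=1/\phi(-u)$ is PF, and its height is the radius of convergence of $\phi$. So its sequence of binomial type is interlacing if and only if $\phi$ is entire. Here $g'$ need not be PF, so the criterion of [7] need not apply to $g$. For instance, $\phi=(1+u)(1+2u)$ gives $g=(e^t-1)/(2-e^t)$, which has nonreal poles.

**No product formula.** Let $Q(t)=\lambda t+t^2$ with $0<\lambda<1$, and let $g=\lim_j\lambda^{-j}Q^{\circ j}$ be its Koenigs function [20]. By (3) and passage to the limit, $(1,g)$ is TP.

The function $g$ is analytic on $[0,1-\lambda)$ and satisfies $g(Q(t))=\lambda g(t)$. Since $1-\lambda$ is a fixed point of $Q$, this forces $S=\infty$, and Theorem 4 gives real and interlacing zeros.

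However, $g$ is not meromorphic in the plane. If it were, it would vanish at all the iterated preimages of $0$ under $Q$, which form an infinite bounded set. So the statement about zeros behind Edrei's theorem extends to Sheffer sequences, but formula (2) does not.

**Interlacing does not imply total positivity.** The construction uses the gap between pairwise and full interlacing studied in [3]. Let
$$D_0=(1+v)(1+3v),\qquad D_1=(1+v)(1+2v),\qquad D_2=1+2v,$$
and put $D(t):=\sum_{i=0}^2t^iD_i(t^3)$. In the matrix $H:=([t^n]\,t^{3k}D(t))_{n,k}$, the rows $6,7,8$ and columns $0,1,2$ give
$$\det\begin{pmatrix}3&4&1\\2&3&1\\0&2&1\end{pmatrix}=-1.\tag{12}$$

For $i<j$, the rows of $H$ congruent to $i$ or $j$ modulo $3$ form the Hurwitz matrix of $D_i(t^2)+tD_j(t^2)$. These three polynomials are
$$(1+t^2)(1+t+3t^2+2t^3),\qquad 1+t+4t^2+2t^3+3t^4,\qquad (1+2t^2)(1+t+t^2).$$
By the Routh–Hurwitz test, their zeros lie in the closed left half-plane. Hence their Hurwitz matrices are TP [14].

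Fix $u>0$, and split the coefficients of $D(t)(u-t^3)^N$ into three classes modulo $3$. Each class starts with a positive term and has at least $N$ sign changes, by Theorem 2 a). The union of any two classes has at most $N$, by Theorem 1 c). So each such union consists of $N+1$ blocks of constant sign, and both classes meet every block.

Label each nonzero coefficient by the number of sign changes in its own class up to that coefficient. The labels are nondecreasing along each union, and hence along the whole sequence. Since the label determines the sign, $V\big(D(t)(u-t^3)^N\big)=N$.

Now take $\tau>0$ and define
$$d(t):=\frac{D(\tau+t)}{D(\tau)},\qquad g(t):=\frac{(\tau+t)^3-\tau^3}{3\tau^2}.$$
Then $d\,(1-yg)^N$ is a positive multiple of $D(\tau+t)\big(u-(\tau+t)^3\big)^N$, with $u=\tau^3+3\tau^2/y$. It has at most $N$ sign changes because $P_\tau$ is TP, and at least $N$ by Theorem 2 a). Also $a_{n,k}\ge0$, with strict inequality exactly for $k\le n\le3k+7$. By Proposition 1, $(s_n)$ is interlacing.

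On the other hand, the minor of $R(d,g)$ with rows $6,7,8$ and columns $0,1,2$ is a positive multiple of the same minor of $P_\tau H$. By (12), it is negative for small $\tau$. For such $\tau$ the sequence is not TP.

## 6. Conclusions and final remarks

A Sheffer sequence that is totally positive on $(0,\infty)$ in every degree either has real and interlacing zeros, or has a generating function with an algebraic singularity and the asymptotics (8)–(9). Its height decides between the two cases, and the height of the inverse sequence decides the moment property. For accurate computations, Theorems 3 and 4 and Corollary 3 give necessary conditions that can be checked before searching for a nonnegative bidiagonal factorization valid in all degrees.

Some questions are not settled here. The last example has $d\ne1$, so it does not decide whether an interlacing sequence of binomial type must be TP. The results also say nothing about bases that are TP only up to a fixed degree. Finally, they do not cover the $q$-Abel polynomials of [15] for $q\ne1$, which are not Sheffer sequences.

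## References

1. M. Aissen, I. J. Schoenberg, A. M. Whitney, On the generating functions of totally positive sequences I, *J. Analyse Math.* 2 (1952), 93–103.
2. T. Ando, Totally positive matrices, *Linear Algebra Appl.* 90 (1987), 165–219.
3. C. A. Athanasiadis, D. G. Wagner, Veronese sections and interlacing matrices of polynomials and formal power series, preprint (2024).
4. P. Brändén, L. Saud Maia Leite, Totally nonnegative matrices, chain enumeration and zeros of polynomials, arXiv:2412.06595.
5. F. Brenti, Unimodal, log-concave and Pólya frequency sequences in combinatorics, *Mem. Amer. Math. Soc.* 81 (1989), no. 413.
6. J. M. Carnicer, J. M. Peña, Shape preserving representations and optimality of the Bernstein basis, *Adv. Comput. Math.* 1 (1993), 173–196.
7. X. Chen, L. Fu, J. Ruan, A unified planar network approach to total positivity of combinatorial matrices and real-rootedness of polynomials, arXiv:2512.08369.
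8. X. Chen, H. Liang, Y. Wang, Total positivity of Riordan arrays, *European J. Combin.* 46 (2015), 68–74.
9. X. Chen, Y. Wang, Notes on the total positivity of Riordan arrays, *Linear Algebra Appl.* 569 (2019), 156–161.
10. C. W. Cryer, The LU-factorization of totally positive matrices, *Linear Algebra Appl.* 7 (1973), 83–92.
11. A. Edrei, On the generating functions of totally positive sequences II, *J. Analyse Math.* 2 (1952), 104–109.
12. P. Flajolet, R. Sedgewick, *Analytic Combinatorics*, Cambridge University Press, 2009.
13. T. Gilmore, Trees, forests, and total positivity: I. $q$-trees and $q$-forests matrices, *Electron. J. Combin.* 28 (2021).
14. J. H. B. Kemperman, A Hurwitz matrix is totally positive, *SIAM J. Math. Anal.* 13 (1982), 331–341.
15. Y. Khiar, E. Mainar, E. Royo-Amondarain, B. Rubio, Total positivity and accurate computations related to $q$-Abel polynomials, *J. Sci. Comput.* (2024), arXiv:2410.04432.
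16. D. E. Knuth, B. Pittel, A recurrence related to trees, *Proc. Amer. Math. Soc.* 105 (1989), 335–349.
17. P. Koev, Accurate computations with totally nonnegative matrices, *SIAM J. Matrix Anal. Appl.* 29 (2007), 731–751.
18. B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1980.
19. E. Mainar, J. M. Peña, B. Rubio, High relative accuracy through Newton bases, *Numer. Algorithms* 95 (2024).
20. J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.
21. M. Pétréolle, A. D. Sokal, Lattice paths and branched continued fractions II. Multivariate Lah polynomials and Lah symmetric functions, *European J. Combin.* 92 (2021), 103235.
22. G. Pólya, G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.
23. S. Roman, *The Umbral Calculus*, Academic Press, 1984 (general reference for Sheffer sequences).
24. I. J. Schoenberg, On Pólya frequency functions I, *J. Analyse Math.* 1 (1951), 331–374.
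25. T. Simon, Total positivity in stable semigroups, *Constr. Approx.* 44 (2016), arXiv:1412.0132.
26. A. D. Sokal, Total positivity of some polynomial matrices that enumerate labeled trees and forests I, *Monatsh. Math.* 200 (2023), 389–452.
27. E. Thoma, Die unzerlegbaren, positiv-definiten Klassenfunktionen der abzählbar unendlichen, symmetrischen Gruppe, *Math. Z.* 85 (1964), 40–61.
28. A. M. Vershik, S. V. Kerov, Asymptotic theory of characters of the symmetric group, *Funct. Anal. Appl.* 15 (1981), 246–255.
29. D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941.
30. B.-X. Zhu, Total positivity from the exponential Riordan arrays, *SIAM J. Discrete Math.* 35 (2021), arXiv:2006.14485.
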